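# NEARLY OPTIMAL SEARCH FOR A MOVING TARGET WITH NO TIME INFORMATION AND ARBITRARY DETECTION VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the distribution of a limited search effort over a network against a target that takes one of a given list of loop-free paths at an unknown time. Detection is exponential, and the reward is the value of the first detection minus the search cost. Hohzaki, Iida and Teramoto characterized the optimal plans when values never increase along a path. We remove this assumption. Let $\rho\ge1$ be the largest factor by which the value rises along a single path. We show that optimality conditions for a concave auxiliary problem, followed by the removal of effort from some arcs, give at least $1/\kappa$ of the optimal reward, where $\kappa\le1+\log\rho$ is determined by the paths and values. The case $\rho=1$ is the earlier theorem. The factor is sharp for this construction, and we find the exact worst-case gap of the auxiliary problem on every acyclic network. A randomized algorithm attains $(1-\varepsilon)/\kappa$ of the optimum in $N/\sqrt\varepsilon$ expected operations on real numbers, up to logarithmic factors, where $N$ is the total length of the paths. This bound does not depend on the numerical data.

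## 1. Introduction

This paper deals with a searcher who knows the possible routes of a target but not its timetable. The classical theory of search for a moving target, represented by Stone [18] and Brown [5], assumes that time information is available. Without it, the searcher must lie in wait on the routes. Washburn and Wood [20] treated such a situation as a game with a linear payoff, and Hohzaki [12] surveys later search games.

Hohzaki, Iida and Teramoto [13] formulated the one-sided problem with exponential detection, a search cost and a limit on the total effort. Their Theorem 1 gives necessary and sufficient conditions for optimality, and their Theorem 2 concerns an iterative method, for which no rate is given. Both assume that the value of a detection is non-increasing along every path. This excludes, for example, a smuggler who is worth more after taking on cargo. The assumption is essential: for any $\rho>1$, a plan can satisfy their conditions and earn an arbitrarily small fraction of the optimum (Section 5).

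The closest results for arbitrary values come from assortment optimization. A path corresponds to a customer's preference list, and a searched arc to an offered product. For that problem, with no costs and no budget, Berbeglia and Joret [4] proved that offering all products above a suitable price is optimal within the factor
$$W=\sum_i\Bigl(1-\frac{v_{i-1}}{v_i}\Bigr)\le 1+\log\frac{v_{\max}}{v_{\min}},$$
where $v_1<v_2<\cdots$ are all the distinct prices and $v_0=0$. Their result holds for all regular choice models. Aouad, Farias, Levi and Segev [2] independently obtained the logarithmic order, together with a nearly matching hardness result. Comparisons with a seller who knows the customer appear in [3, 9]. The factor $W$ depends on all the values in the system, and it can be arbitrarily large even when the problem is the concave one of [13].

From the algorithmic side, the concave problem can be solved by interior-point methods [17], which solve a linear system at each step. Nearly linear running times with a relative error guarantee are known for packing and covering linear programs [1, 19] and for non-negative least squares with non-negative data [6]. An accelerated method for concave coverage problems is given in [8]. We know of no nearly linear bound independent of the data for the present objective, in which gain and cost may almost cancel.

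Our first purpose is to extend the theorem of [13] to arbitrary values. The factor $\kappa$ that we obtain includes costs and the budget, is at most $\min\{W,1+\log\rho\}$, and equals one in the model of [13]. For $\rho>1$ the result is an approximation, as the hardness result of [2] leads one to expect. Our second purpose is to attain this factor in nearly linear time. Section 2 formulates the problem. Section 3 gives the conditions and proves their sharpness. Section 4 presents the algorithm, and Section 5 contains examples.

## 2. Model and Formulation

We use the model of [13] without its restriction on the values. Logarithms are natural.

1. The search space is a directed network with arcs $1,\dots,n$.
2. The target takes path $l\in\Omega$ with probability $\pi(l)>0$. Path $l$ is a sequence of $m_l$ distinct arcs. We put $N=\sum_lm_l$.
3. A plan is a vector in $\Phi_M=\{\varphi\ge0\mid\sum_k\varphi_k\le M\}$, where $M>0$.
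4. A target passing arc $k$ is detected there with probability $p_k=1-\exp(-\alpha_k\varphi_k)$, independently of the other arcs. Effort on arc $k$ costs $C_k\ge0$ per unit.
5. The searcher gains $V_k>0$ if the first detection occurs on arc $k$. The values $V_k$ are arbitrary.

Arcs with $\alpha_k=0$ and arcs on no path are struck out. Thus we assume $\alpha_k>0$ and $n\le N$.

Let $Y$ be a random set containing each arc $k$ independently with probability $p_k$. Write $\mathrm{first}_l(Y)$ for the value of the first arc of $l$ that lies in $Y$, and $\mathrm{best}_l(Y)$ for the largest value of such an arc. Both are zero if there is none. The expected reward is
$$R(\varphi)=\sum_l\pi(l)\,E[\mathrm{first}_l(Y)]-\sum_kC_k\varphi_k. \tag{1}$$
As in the clairvoyant comparison of [9], we also consider the *hindsight reward*
$$H(\varphi)=\sum_l\pi(l)\,E[\mathrm{best}_l(Y)]-\sum_kC_k\varphi_k\ \ge R(\varphi). \tag{2}$$
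Their maxima over $\Phi_M$ are denoted by $R^*$ and $H^*$.

Sort the arcs of $l$ as $l[1],\dots,l[m_l]$ by non-increasing value, keeping the order of travel among ties. For an index $j=(l,i)$ put
$$S_j=\{l[1],\dots,l[i]\},\qquad w_j=\pi(l)\,(V_{l[i]}-V_{l[i+1]})\ge0,$$
where $V_{l[m_l+1]}=0$. With $x_k=\alpha_k\varphi_k$ and $x(S)=\sum_{k\in S}x_k$, we have
$$H(\varphi)=G(x)-\sum_kC_k\varphi_k,\qquad G(x)=\sum_jw_j\bigl(1-e^{-x(S_j)}\bigr). \tag{3}$$
Hence $H$ is concave, although $R$ need not be. The concavity need not be strict, and we shall not use uniqueness of a maximizer. We put
$$g_k(x)=\frac{\partial G}{\partial x_k}=\sum_{j:\,k\in S_j}w_je^{-x(S_j)}. \tag{4}$$

## 3. Conditions for a Nearly Optimal Solution

Call a pair of arcs $(k,k')$ a *rise* if $k$ precedes $k'$ on some path of $\Omega$ and $V_k<V_{k'}$. Let $\rho$ be the largest ratio $V_{k'}/V_k$ over all rises, with $\rho=1$ if there is none. For $\kappa\ge1$, a *$\kappa$-labelling* is a vector $h\in\mathbb R^n$ such that
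$$1-\frac{V_k}{V_{k'}}\ \le\ h_{k'}-h_k\ \le\ \kappa-1\qquad\text{for every rise }(k,k'). \tag{5}$$
For instance, $h_k=\log V_k$ is a $(1+\log\rho)$-labelling, because $1-1/z\le\log z$. The least possible $\kappa$, denoted by $\kappa^*$, is the value of a linear program.

Given a labelling and $t\in\mathbb R$, define
$$X_t=\{k\mid (t-h_k)\bmod\kappa\in[0,1)\}.$$
Let $\varphi^t$ agree with $\varphi$ on $X_t$ and vanish elsewhere. If $\varphi$ is feasible, so is $\varphi^t$. The points $h_k$ and $h_k+1$ divide the circle of length $\kappa$ into at most $2n$ intervals, so there are at most $2n$ different plans $\varphi^t$. The construction combines the ideas of circular colouring of weighted graphs [15] and of shifting [11].

**Theorem 1** *Let the values be arbitrary, and let $h$ be a $\kappa$-labelling.*

*(i) Every $\varphi\in\Phi_M$ satisfies $\max_tR(\varphi^t)\ge H(\varphi)/\kappa$.*

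*(ii) A plan $\varphi\in\Phi_M$ maximizes $H$ if and only if there is $\mu\ge0$ such that*
$$\alpha_kg_k(x)-C_k=\mu\ \text{ if }\varphi_k>0,\qquad \alpha_kg_k(x)-C_k\le\mu\ \text{ if }\varphi_k=0,\qquad \mu\Bigl(M-\sum_k\varphi_k\Bigr)=0. \tag{6}$$
*Every such plan satisfies*
$$\max_tR(\varphi^t)\ \ge\ \frac{H^*}{\kappa}\ \ge\ \frac{R^*}{\kappa}. \tag{7}$$
*In particular, the fraction $1/(1+\log\rho)$ of the optimal reward is attained.*

**Proof.** We first show that every path $l$ and every set of arcs $Y$ satisfy
$$\int_0^\kappa\mathrm{first}_l(Y\cap X_t)\,dt\ \ge\ \mathrm{best}_l(Y). \tag{8}$$
We may assume that $l$ meets $Y$. Read the arcs of $l$ that lie in $Y$ in the order of travel. Let $k_1,\dots,k_\nu$ be those whose value strictly exceeds all earlier values in this sequence. Put $v_i=V_{k_i}$ and $v_0=0$, so that $v_\nu=\mathrm{best}_l(Y)$. Consider the intervals
$$U_i=\Bigl[\,h_{k_i}+\frac{v_{i-1}}{v_i},\ h_{k_i}+1\Bigr).$$

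Let $t\in U_i$. Then $k_i\in X_t$. If $k\in Y$ precedes $k_i$ on $l$, then $V_k\le v_{i-1}$, so $(k,k_i)$ is a rise. Writing $t-h_k=(t-h_{k_i})+(h_{k_i}-h_k)$ and using (5), we get
$$1\le\frac{v_{i-1}}{v_i}+1-\frac{V_k}{v_i}\le t-h_k<1+(\kappa-1)=\kappa .$$
Hence $k\notin X_t$, and $k_i$ is the first arc of $l$ in $Y\cap X_t$.

This first arc depends only on $t$ modulo $\kappa$, so the intervals $U_i$ are disjoint modulo $\kappa$. Each has length at most $1\le\kappa$. The integral in (8) is therefore at least
$$\sum_iv_i\Bigl(1-\frac{v_{i-1}}{v_i}\Bigr)=v_\nu,$$
which proves (8).

If $Y$ is the random set belonging to $\varphi$, then $Y\cap X_t$ has the distribution of the random set belonging to $\varphi^t$. Moreover, each arc lies in $X_t$ for a set of $t\in[0,\kappa)$ of measure exactly one. From (1) and (8),
$$\int_0^\kappa R(\varphi^t)\,dt=\sum_l\pi(l)\,E\int_0^\kappa\mathrm{first}_l(Y\cap X_t)\,dt-\sum_kC_k\varphi_k\ \ge\ H(\varphi).$$
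This proves (i).

Conditions (6) are the Kuhn–Tucker conditions for maximizing $H$. They are necessary and sufficient because $H$ is concave and the constraints are linear. Now (7) follows from (i) and (2). **Q.E.D.**

If the values are non-increasing along every path, we may take $\kappa=1$. Then $H=R$, $\varphi^t=\varphi$, and (6) is the condition of Theorem 1 in [13].

We next estimate $\kappa^*$. The *weight* of an increasing sequence $v_1<\dots<v_\nu$ is $\sum_i(1-v_{i-1}/v_i)$, with $v_0=0$. A *chain* is a sequence of arcs in which each consecutive pair is a rise. Its weight is that of its values.

**Lemma 1** *Let $\bar\omega$ be the largest weight of a chain, and let $W$ be the weight of the list of all distinct values. Then $\kappa^*\le\bar\omega\le W$. If a chain of weight $\omega$ lies, in its order, on one path of $\Omega$, then $\kappa^*\ge\omega$.*

**Proof.** As in Mirsky's partition of an ordered set [14], let $h_k\in[1,\bar\omega]$ be the largest weight of a chain ending at $k$. For a rise $(k,k')$, appending $k'$ to such a chain adds $1-V_k/V_{k'}$ to its weight. Hence (5) holds with $\kappa=\bar\omega$.

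Inserting a value $b$ between $a$ and $c$, where $0\le a<b<c$, increases a weight by $(1-a/b)(1-b/c)$. Appending a larger value also increases it. Thus $\bar\omega\le W$.

Finally, let the chain $k_1,\dots,k_\nu$ lie on one path, with $\nu\ge2$. Summing the left inequalities of (5) gives $h_{k_\nu}-h_{k_1}\ge\omega-1$. Since $(k_1,k_\nu)$ is a rise, this difference is at most $\kappa-1$. The case $\nu=1$ is trivial. **Q.E.D.**

The next theorem shows that the constant in (7) cannot be improved. Its instances adapt the equal-revenue example of [4].

**Theorem 2** *(i) Fix an acyclic network and its values. Let $\omega$ be the largest weight of an increasing sequence of values met, not necessarily consecutively, along a directed path. Then $\kappa^*\le\omega$ for every $\Omega$. The supremum of $H^*/R^*$ over all choices of $\Omega$, $\pi$, $\alpha_k\ge0$, $C_k\ge0$ and $M$ with $R^*>0$ is exactly $\omega$.*

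*(ii) Let $v_1<\dots<v_\nu$ have weight $\omega$, and let $0<\omega'<\omega$. There is a problem on a tree with these values and $\kappa^*=\omega$ in which the following holds. If $\varphi$ satisfies (6), every plan that uses only arcs used by $\varphi$ earns less than $R^*/\omega'$. For each $\rho>1$, the weight $\omega$ can be arbitrarily close to $1+\log\rho$ with $v_\nu/v_1=\rho$.*

**Proof.** (i) In an acyclic network, the routes joining consecutive arcs of a chain concatenate to a directed path. Hence $\kappa^*\le\bar\omega\le\omega$, and $H^*\le\omega R^*$ by (7).

Conversely, take a directed path containing arcs $k_1,\dots,k_\nu$ whose values $v_1<\dots<v_\nu$ have weight $\omega$. Put $\alpha_k=1$ on these arcs, $\alpha_k=0$ elsewhere, and $C_k=0$. Let $l_i$ be the part of the path ending with $k_i$, and set
$$\pi(l_i)=\frac{v_1}{v_i}-\frac{v_1}{v_{i+1}},\qquad v_{\nu+1}=\infty.$$
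The route of the target contains $k_i$ with probability $v_1/v_i$. Thus every plan satisfies
$$R(\varphi)=\sum_iv_i\cdot\frac{v_1}{v_i}\cdot p_{k_i}\prod_{i'<i}(1-p_{k_{i'}})\le v_1. \tag{9}$$
On the other hand, $H^*\to\sum_i\pi(l_i)v_i=v_1\omega$ as $M\to\infty$.

(ii) Take a line of arcs $k_1,\dots,k_\nu$ with the data above. Attach to the head of $k_i$ a side arc $k'_i$ with value $v_i$, detection rate $1$ and cost $M^{-2}$, and append $k_i'$ to $l_i$. By Lemma 1, $\kappa^*=\omega$.

Every set $S_j$ containing $k'_i$ contains $k_i$, so $g_{k_i}\ge g_{k'_i}$. If a solution of (6) used $k'_i$, we would have $\mu\ge g_{k_i}\ge g_{k'_i}=\mu+M^{-2}$, which is impossible. Thus it uses no side arc, and (9) holds for every plan on its arcs. However, effort $M/\nu$ on each side arc earns $(1-e^{-M/\nu})v_1\omega-1/M$. This exceeds $v_1\omega'$ for large $M$.

Finally, $v_i=\rho^{(i-1)/(\nu-1)}$ gives $\omega=1+(\nu-1)(1-\rho^{-1/(\nu-1)})$, which tends to $1+\log\rho$ as $\nu\to\infty$. **Q.E.D.**

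## 4. Method for Computing a Solution

By Theorem 1(i), it suffices to maximize $H$ up to a relative error. We bisect on the multiplier $\mu$. For each $\mu$, we apply the accelerated proximal method of Güler [10], in the contracting form of Doikov and Nesterov [7], and solve its subproblems by random coordinate steps [16].

These tools are known. What has to be shown is that, in a norm weighted by the costs, both the distance to a good plan and the difficulty of the subproblems are controlled independently of the data. An estimate of the first kind was used for least squares in [6], and restriction to a small box was used in [19].

From now on we regard $H$ as a function of $x$ and write
$$|x|=\sum_k\frac{x_k}{\alpha_k},\qquad\gamma_k=\frac{C_k}{\alpha_k},\qquad a_k=g_k(0)>0 .$$
Searching arc $k$ alone gives $r_k(z)=a_k(1-e^{-z})-\gamma_kz$. On $[0,\alpha_kM]$ this function is maximized at
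$$z_k=\min\{\alpha_kM,\ [\log(a_k/\gamma_k)]^+\},$$
where $z_k=\alpha_kM$ if $\gamma_k=0$. Put $r=\max_kr_k(z_k)$. The union bound gives $H(x)\le\sum_kr_k(x_k)$. Hence
$$r\le H^*\le nr,\qquad H(x)\le nr\quad\text{whenever }0\le x_k\le\alpha_kM\text{ for all }k. \tag{10}$$
If $r=0$, the zero plan is optimal, so we assume $r>0$.

Given an accuracy $\varepsilon\in(0,1)$ and a failure probability $\beta\in(0,1)$, set
$$T=\log\frac8\varepsilon,\quad \sigma=\frac1{8T+4},\quad K=\Bigl\lceil\sqrt{8(T+2)/\varepsilon}\,\Bigr\rceil,\quad\tau=\frac1{16n(T+1)K^4},$$
$$\delta=\frac{\varepsilon r}{4M},\quad I=\Bigl\lfloor\frac{4n}\varepsilon\Bigr\rfloor+1,\quad J=\Bigl\lceil\frac{2n}\sigma\log\frac{4n^2KI}{\tau\beta}\Bigr\rceil .$$
Let $b_k=\min\{T,z_k\}$ and $B=\prod_k[0,b_k]$. For $\mu>0$ define
$$c_k=\gamma_k+\frac\mu{\alpha_k},\qquad\|x\|^2=\sum_kc_kx_k^2,\qquad f(x)=\mu|x|-H(x).$$
The unit vectors are denoted by $e_k$. The following procedure computes a point $x(\mu)\in B$.

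**(P1)** Put $s_0=0$ and $x^0=\xi^0=0$. Execute (P2) and (P3) for $i=1,\dots,K$.

**(P2)** Put $s_i=\bigl(1+\sqrt{1+4s_{i-1}^2}\bigr)/2$ and $\theta=1/s_i$. Define
$$y=(1-\theta)x^{i-1}+\theta\xi^{i-1},\qquad B_i=(1-\theta)x^{i-1}+\theta B,\qquad F(x)=f(x)+\tfrac12\|x-y\|^2 .$$

**(P3)** Starting from $x=y$, repeat the following $J$ times. Choose $k$ uniformly at random and compute $q_k=g_k(x)-c_k(1+x_k-y_k)$. Let $d_k$ be the number nearest to $q_k/c_k$ for which $x+d_ke_k\in B_i$, and add $\sigma d_k$ to $x_k$. After these steps, put $x^i=x$ and $\xi^i=(x^i-(1-\theta)x^{i-1})/\theta$.

**(P4)** Return $x(\mu)=x^K$ if $f(x^K)\le0$, and $x(\mu)=0$ otherwise.

By induction, $B_i$ is a box contained in $B$, and $x^i,\xi^i\in B$. The whole method, which we call Algorithm A1, is as follows.

**(Step 1)** Put $i^-=0$, $i^+=I$ and $x^+=x(I\delta)$.

**(Step 2)** While $i^+-i^->1$, compute $x=x(i\delta)$ for $i=\lfloor(i^-+i^+)/2\rfloor$. If $|x|>M$, set $(i^-,x^-)=(i,x)$. Otherwise set $(i^+,x^+)=(i,x)$.

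**(Step 3)** If $i^-=0$, put $\bar x=x^+$. Otherwise let $\bar x$ be the convex combination of $x^-$ and $x^+$ with $|\bar x|=M$.

**(Step 4)** Put $\varphi_k=\bar x_k/\alpha_k$, and return the plan $\varphi^t$ with the largest reward.

We count arithmetic operations on real numbers, comparisons, rounding, evaluations of $\exp$, $\log$ and square roots, and choices of a random index.

**Theorem 3** *Given a $\kappa$-labelling, Algorithm A1 returns a feasible plan. With probability at least $1-\beta$, its reward is at least $(1-\varepsilon)H^*/\kappa\ge(1-\varepsilon)R^*/\kappa$. The expected number of operations is*
$$O\Bigl(\frac N{\sqrt\varepsilon}\,\log^5\frac{2N}{\varepsilon\beta}\Bigr),$$
*with an absolute constant.*

The labelling $h_k=\log V_k$ and the number $\rho$ are found in $O(N)$ operations. Thus the bound holds for $\kappa=1+\log\rho$ with no further preparation. In the model of [13], the plan is optimal within the factor $1-\varepsilon$. The proof needs two lemmas.

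**Lemma 2** *(i) There is $u\in B$ with $|u|\le M$, $H(u)\ge(1-\varepsilon/4)H^*$ and $\sum_k\gamma_ku_k^2\le2H^*$.*

*(ii) We have $\sum_k\gamma_kb_k^2\le2nr$, and $H(x)\ge-n^2r$ on $B$.*

**Proof.** Let $\chi(z)=1-(1+z)e^{-z}$. For $z\ge0$ this function is increasing, and
$$\chi(z)\ge\tfrac12z^2e^{-z},\qquad\chi(z)\ge\tfrac12(1-e^{-z})^2,\qquad\chi(2)>\tfrac12 .$$
The first inequality follows from the series of $e^z$, and the second by comparing derivatives.

(i) Let $x^*$ be a feasible maximizer of $H$, and put $\zeta_j=x^*(S_j)$. If $x_k^*>0$, then (4) and (6) give $\gamma_k\le g_k(x^*)\le a_ke^{-x_k^*}$. Hence $x_k^*\le z_k$ for all $k$, and
$$H^*\ge G(x^*)-\sum_kg_k(x^*)x_k^*=\sum_jw_j\chi(\zeta_j). \tag{11}$$
It follows that
$$\sum_k\gamma_k(x_k^*)^2\le\sum_kg_k(x^*)(x_k^*)^2\le\sum_jw_je^{-\zeta_j}\zeta_j^2\le2H^*.$$

Put $u_k=\min\{x_k^*,T\}$. Passing from $x^*$ to $u$ does not increase the cost or the total effort. If the $j$-th term of $G$ changes, then $\zeta_j\ge u(S_j)\ge T>2$. That term therefore falls by at most $w_je^{-T}\le2e^{-T}w_j\chi(\zeta_j)$. By (11), the total loss is at most $2e^{-T}H^*=\varepsilon H^*/4$.

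(ii) If $z_k>0$, then $\gamma_k\le a_ke^{-z_k}$, so $r\ge r_k(z_k)\ge a_k\chi(z_k)$. Consequently, for all $k$,
$$\gamma_kz_k^2\le2r,\qquad a_k(1-e^{-z_k})^2\le2r .$$
The first of these gives the first claim. For $x\in B$ put $p_k=1-e^{-x_k}$. Bonferroni's inequality gives
$$1-e^{-x(S)}\ge\sum_{k\in S}p_k-\frac n2\sum_{k\in S}p_k^2 .$$
Sum this with the weights $w_j$. Since $r_k\ge0$ on $[0,z_k]$, we obtain
$$H(x)\ge\sum_kr_k(x_k)-\frac n2\sum_ka_kp_k^2\ge-n^2r .$$
**Q.E.D.**

**Lemma 3** *If $0<\mu M\le2H^*$, then with probability at least $1-\beta/I$,*
$$H(x(\mu))\ge(1-3\varepsilon/4)H^*+\mu\bigl(|x(\mu)|-M\bigr). \tag{12}$$

**Proof.** Every $x\in B$ has $x_k\le T$ and $|x|\le nM$. Thus Lemma 2 and (10) give
$$\|u\|^2\le2(T+1)H^*,\qquad\|b\|^2\le2n(T+1)H^*,\qquad\max_Bf-\min_Bf\le4n^2H^*. \tag{13}$$

First we analyse one step of (P3). Let $F^*=\min_{B_i}F$. We have $q_k=-\partial F/\partial x_k$, and $d_k$ maximizes the concave function
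$$D_k(d)=q_kd-\tfrac12c_kd^2$$
subject to $x+de_k\in B_i$. Write $\Delta_k=D_k(d_k)$. The function $F$ is strongly convex with modulus one in the norm $\|\cdot\|$, and $B_i$ is a box. Therefore
$$F(x)-F^*\le\sum_k\Delta_k. \tag{14}$$

Since $d_k$ lies between $0$ and $q_k/c_k$, we have $c_kd_k^2\le|q_kd_k|\le2\Delta_k$. Also $|d_k|\le T$ and $g_k(x)\le|q_k|+c_k(1+T)$. It follows that
$$g_k(x)d_k^2\le T|q_kd_k|+(1+T)c_kd_k^2\le(4T+2)\Delta_k .$$
From (3) and (4) we have the identity
$$F(x)-F(x+de_k)=D_k(d)-g_k(x)\,(e^{-d}-1+d).$$
Now $e^{-d}-1+d\le d^2$ for $|d|\le1$. Furthermore $|\sigma d_k|\le1$ and $D_k(\sigma d_k)\ge\sigma\Delta_k$. So the step decreases $F$ by at least
$$\sigma\Delta_k-\sigma^2(4T+2)\Delta_k=\sigma\Delta_k/2 .$$

By (14), each step multiplies the expected gap $F-F^*$ by at most $1-\sigma/(2n)$. The initial gap is at most $f(y)-\min_Bf\le4n^2H^*$. By Markov's inequality and the choice of $J$,
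$$F(x^i)-F^*\le\tau H^* \tag{15}$$
fails with probability at most $\beta/(KI)$, whatever the earlier iterations have produced. We assume from now on that (15) holds for all $i\le K$.

Next we analyse the outer iteration. Note that $s_i^2-s_i=s_{i-1}^2$ and $i/2\le s_i\le i$. At iteration $i$, define on $B$
$$\Psi(\xi)=s_i^2F\bigl((1-\theta)x^{i-1}+\theta\xi\bigr)=s_i^2f\bigl((1-\theta)x^{i-1}+\theta\xi\bigr)+\tfrac12\|\xi-\xi^{i-1}\|^2,$$
and let $\xi^\circ$ be its minimizer. Strong convexity gives
$$\Psi(\xi)\ge\Psi(\xi^\circ)+\tfrac12\|\xi-\xi^\circ\|^2\qquad(\xi\in B). \tag{16}$$

Put $\eta=K^2\tau H^*$. By (15), $\Psi(\xi^i)\le\Psi(\xi^\circ)+\eta$, and so $\|\xi^i-\xi^\circ\|\le\sqrt{2\eta}$. Since $B$ has diameter $\|b\|$,
$$\tfrac12\|u-\xi^i\|^2\le\tfrac12\|u-\xi^\circ\|^2+\|b\|\sqrt{2\eta}.$$
Let $\eta'=\eta+\|b\|\sqrt{2\eta}$. Using (16) at $\xi=u$, and then the convexity of $f$, we obtain
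$$\begin{aligned}s_i^2f(x^i)+\tfrac12\|u-\xi^i\|^2&\le\Psi(u)+\eta'\\&\le s_{i-1}^2f(x^{i-1})+s_if(u)+\tfrac12\|u-\xi^{i-1}\|^2+\eta'.\end{aligned}$$

We sum over $i$, noting that $\sum_is_i=s_K^2$. By (13) and the choice of $\tau$,
$$K\eta'\le\bigl(K^3\tau+2K^2\sqrt{n(T+1)\tau}\,\bigr)H^*\le H^* .$$
Hence
$$f(x^K)-f(u)\le\frac{\frac12\|u\|^2+H^*}{s_K^2}\le\frac{4(T+2)H^*}{K^2}\le\frac{\varepsilon H^*}2 .$$
Since $f(x(\mu))\le f(x^K)$, inequality (12) follows from Lemma 2(i). **Q.E.D.**

**Proof of Theorem 3.** Step (P4) always ensures $\mu|x(\mu)|\le H(x(\mu))$. If $|x|>M$, concavity and $H(0)=0$ give $H(x)\le(|x|/M)H^*$. Therefore
$$|x(\mu)|>M\quad\text{implies}\quad\mu M\le H^*. \tag{17}$$
Since $I\delta M>nr\ge H^*$, Step 1 produces $|x^+|\le M$. Step 2 preserves this, so the returned plan is feasible.

For the analysis, imagine that the procedure has been run in advance for all of $\mu=\delta,2\delta,\dots,I\delta$. With probability at least $1-\beta$, inequality (12) holds for all those values that satisfy $\mu M\le2H^*$. Assume this event.

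Let $\mu^\pm=i^\pm\delta$ at the end of Step 2, so that $\mu^+=\mu^-+\delta$. We have $\mu^-M\le H^*$ by (17), and $\delta M\le\varepsilon H^*/4$. Thus (12) applies to $x^+$, and also to $x^-$ when $i^->0$.

If $i^-=0$, then $H(\bar x)\ge(1-3\varepsilon/4)H^*-\delta M$. Otherwise write $\bar x=\lambda x^-+(1-\lambda)x^+$. Concavity and $|\bar x|=M$ give
$$\begin{aligned}H(\bar x)&\ge(1-3\varepsilon/4)H^*+\lambda\mu^-(|x^-|-M)+(1-\lambda)\mu^+(|x^+|-M)\\&=(1-3\varepsilon/4)H^*-\delta(1-\lambda)(M-|x^+|).\end{aligned}$$
In both cases $H(\bar x)\ge(1-\varepsilon)H^*$. Theorem 1(i) now gives the stated reward.

It remains to count operations. Put $L=\log(2N/(\varepsilon\beta))$. For each path, keep a balanced binary tree on its sorted arcs. The leaf $l[i]$ stores the pair $(e^{-x_{l[i]}},\,w_{(l,i)}e^{-x_{l[i]}})$, and adjacent intervals are combined by the associative rule
$$(P_1,Q_1)(P_2,Q_2)=(P_1P_2,\ Q_1+P_1Q_2).$$
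The contribution of $l$ to $g_k$ is the first component for the interval before $k$, multiplied by the second component for the interval from $k$ to the end. Computing it, or changing $x_k$, takes $O(L)$ operations per path through $k$. A random coordinate step therefore costs $O(NL/n)$ in expectation.

The trees are rebuilt in $O(N)$ operations at each outer iteration. There are $O(L)$ calls of the procedure, and $K=O(\sqrt{L/\varepsilon})$ and $J=O(nL^2)$. Steps 1–3, including the sorting, thus cost $O(N\varepsilon^{-1/2}L^5)$.

For Step 4, use the same trees with the arcs in the order of travel. A leaf stores $(1-p_k,\,V_kp_k)$ if $k\in X_t$ and $(1,0)$ otherwise. The second component at the root is then the expected gain on that path. As $t$ goes round the circle, each arc enters and leaves $X_t$ at most once. Hence all the rewards $R(\varphi^t)$ are obtained in $O(NL)$ operations. **Q.E.D.**

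## 5. Examples

**(1) Failure of the original conditions.** Fix $\rho>1$ and an integer $\nu>1/(\rho-1)$, and put $\lambda=1/(\nu(\rho-1))$. Take a line of $\nu$ arcs of value $1$, followed by one arc of value $\rho$. The target travels the whole line with probability $\lambda$. Otherwise it travels just one of the first $\nu$ arcs, chosen uniformly. Let $\alpha_k=1$, $C_k=0$ and $M=\nu$.

At the plan that puts all effort on the last arc,
$$\frac{\partial R}{\partial\varphi_{\nu+1}}=\lambda\rho e^{-M}=:\mu>0,\qquad\frac{\partial R}{\partial\varphi_k}=\mu-\lambda(\rho-1)+\frac{1-\lambda}\nu=\mu-\frac\lambda\nu\quad(k\le\nu).$$
This plan satisfies the conditions of [13] and is a strict local maximum. Its reward is at most $\lambda\rho$, which tends to zero as $\nu\to\infty$. Yet one unit of effort on each of the first $\nu$ arcs earns at least $1-1/e$. Thus the stationarity of $R$ gives no guarantee for any $\rho>1$, whereas the factor in Theorem 1 tends to one as $\rho\to1$.

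**(2) Comparison with a single threshold.** Fix $\Lambda>\rho>1$ and take $\nu$ disjoint paths. Path $i$ has two arcs, of values $\Lambda^i$ and $\rho\Lambda^i$ in this order, and has probability $c\Lambda^{-i}$, where $c$ normalizes the sum. Let $\alpha_k=1$, $C_k=0$ and $M\to\infty$.

Searching the second arcs earns $c\nu\rho$ in the limit. The rule of [4], which here spreads the effort over all arcs above a threshold, earns at most $c(\nu-1+\rho)$. Its loss factor therefore approaches $\rho$ as $\nu$ grows, and its guarantee $W$ tends to infinity. By Lemma 1, $\kappa^*=2-1/\rho$ for every $\nu$.

**(3) Assortments.** Given a distribution of preference lists over $n$ products, represent each product by an arc and each list by a path, using connecting arcs with $\alpha_k=0$. Inequality (8), with $Y$ the set of all products, shows that one of the at most $2n$ assortments $X_t$ earns $1/\kappa^*$ of the revenue of a clairvoyant seller. For preference lists, this replaces the factor $W$ of [4] by $\kappa^*\le\min\{W,1+\log\rho\}$.

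The same representation limits what any algorithm can do. Put $\alpha_k=1$ and $C_k=0$ on the product arcs, and $M=n$. Unit effort on an optimal assortment earns at least $1-1/e$ of its revenue. Conversely, $R(\varphi)$ is the expected revenue of the random assortment $Y$, so conditional expectations turn any plan into an assortment that is at least as good.

Aouad et al. [2] proved that, for every fixed $\epsilon>0$, it is NP-hard to approximate the optimal assortment within $O(\log^{1-\epsilon}(v_{\max}/v_{\min}))$. Since $\rho\le v_{\max}/v_{\min}$, no polynomial algorithm for the search problem has a factor $O((1+\log\rho)^{1-\epsilon})$ unless P = NP.

## 6. Conclusions

We have extended the conditions of [13] to arbitrary detection values. The searcher solves the problem as if the best detection on each path were paid, and then keeps the effort only on one of at most $2n$ sets of arcs. The loss is at most $\kappa^*\le1+\log\rho$, and there is none when values never rise. Theorem 2 shows that this constant is exact for the hindsight bound and for this construction. Up to a relative error $\varepsilon$, the guarantee is attained by a randomized method in nearly linear time, with a bound independent of the values, costs, detection rates and budget.

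Inequality (8) holds for each path separately and does not use the exponential form of detection. A searcher who chooses $t$ uniformly at random therefore obtains at least $1/\kappa$ of the hindsight reward against every path at once. This should be useful in the two-sided problem, where the target chooses its path strategically.
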